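# A Short Proof of the χ² Limit in the Goodness-of-Fit Test for Mismatched Self-Exciting Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models of self-exciting event data are seldom exact, so a test of their fit has to remain valid under model mismatch. Wei, Zhu, Zhang and Xie proposed such a test. Their main theorem says that its Generalized Score (GS) statistic is asymptotically $\chi^2$ under the null hypothesis. In this paper we give a short, self-contained proof, based on one exact identity for the quasi-score and one resampling bound. It covers stationary Hawkes processes with arbitrary subcritical triggering functions and shows that the limiting matrices are non-singular. The printed definition of the statistic needs one correction, because its covariance estimate has rank one. We prove the theorem for every consistent covariance estimate, which is what the original argument requires, and we give an explicit one.

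## 1 Introduction

Hawkes processes (Hawkes, 1971) describe streams of events in which each event raises the rate of later ones through a *triggering function*. In practice this function is unknown, and a fitted model only approximates it. To assess such a model, Wei et al. (2021) pool a real sequence with a generated one, fit a piecewise constant triggering function, and apply a score test for a difference between the two sources. Their Theorem 1 calibrates the test: with $r$ bins, the GS statistic converges to $\chi^2_r$ under the null hypothesis.

A proof faces two difficulties. (1) The score is evaluated at a constrained estimator, whose error is as large as the fluctuations being measured. (2) Under mismatch, the score is in general not a martingale in the history of the process, so the usual central limit argument for point process likelihoods does not apply.

**Contribution.** We treat each difficulty with one observation.

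1. The quasi-intensity is linear in the parameter, so $1/(1+x)=1-x/(1+x)$ gives an exact expansion of the score. Consistency, the $\sqrt T$ rate and the cancellation of the estimation error all follow from it.
2. Resampling the clusters born in one unit of time changes the total score by an amount in $L^4$, however long the clusters last. This gives the central limit theorem, a covariance estimate and non-singularity.

The original proof establishes identifiability, checks fourteen regularity conditions of Ogata (1978), and asserts mismatched versions of four of his theorems. It then uses mean value expansions to derive the limit law of a Lagrange multiplier. Our proof needs none of these steps, and no uniform law of large numbers or mixing estimate. Its outside ingredients are the classical facts in Section 2.1.

**Related Work.** We know of no proof of the theorem besides the original one, which follows White (1982) and Boos (1992). The cancellation of the estimation error is the principle behind the $C(\alpha)$ tests of Neyman (1959). Our rate bound is a self-concordance argument like those of Ostrovskii and Bach (2021). Lemonnier and Vayatis (2014) used self-concordance of Hawkes likelihoods for optimization.

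Limit theorems for local functionals of Hawkes processes can be obtained by regeneration (Graham, 2021) or strong mixing (Cheysson and Lang, 2022). These results require the triggering function to have a moment of order $1$ or $1+\delta$, respectively. We instead use martingale approximation (Gordin, 1969; Hannan, 1973; Heyde, 1974) with the resampling of one independent input (Penrose, 2001; Wu, 2005). Deducing a positive variance from the effect of a local change is an idea found in Penrose and Yukich (2001).

The closest work is Cheng and Wang (2026). They use resampling and martingale approximation to prove a non-degenerate central limit theorem for the *counts* of nonlinear Hawkes processes with integrable kernels. Our Lemma 1 follows the same scheme for the quasi-score. Because we resample whole clusters, a direct bound replaces their resolvent estimate.

## 2 Problem set-up

We write $|\cdot|$ for the Euclidean norm or the length of an interval, and $\|\cdot\|_p$ for the $L^p$ norm.

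### 2.1 Mathematical background

A Hawkes process $N$ with background rate $\nu>0$ and triggering function $\psi\ge0$ has conditional intensity $\nu+\sum_{t_i<t}\psi(t-t_i)$. If $\int\psi<1$, its stationary version has the following form (Hawkes and Oakes, 1974). Immigrants arrive on $\mathbb R$ as a Poisson process of rate $\nu$. Every event, at time $s$ say, independently bears children as a Poisson process of intensity $\psi(\cdot-s)$ on $(s,\infty)$. An immigrant and its descendants form a *cluster*. Its size $K$ is the total progeny of a subcritical Poisson branching process, so all moments of $K$ are finite.

For every bounded interval $W$,

$$\|N(W)\|_4<\infty,\qquad \mathbb P(N(W)=0)>0. \tag{1}$$

Indeed, let $\mathcal C$ be a cluster started at $0$. By Campbell's formula (Kingman, 1993), the $p$-th cumulant of $N(W)$ is $\nu\int\mathbb E\,\mathcal C(W-s)^p\,ds\le\nu|W|\,\mathbb EK^p$. Also, the number of clusters meeting $W$ is Poisson with mean at most $\mathbb EN(W)$.

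We use the ergodic theorem, the martingale convergence theorems, and two facts about stationary ergodic martingale differences $M_j\in L^4$ with values in $\mathbb R^d$:

- $n^{-1/2}\sum_{j=1}^nM_j\overset d\to\mathcal N(0,\mathbb EM_0M_0^\top)$ (Billingsley, 1961);
- $\|\sum_{j=1}^nM_j\|_4=O(\sqrt n)$ (Burkholder, 1973).

### 2.2 Problem formulation

The real and generated sequences are independent stationary Hawkes processes $N_1$ and $N_2$. They have rates $\nu_z>0$ and triggering functions $\psi_z\ge 0$ with $\int\psi_z<1$, for $z=1,2$. We impose no smoothness, support or moment condition on $\psi_z$.

The test compares piecewise constant approximations of $\psi_1$ and $\psi_2$ on intervals $J_1,\dots,J_r$ of positive length that partition $(0,T_0]$. We choose the unit of time so that $T_0=1$.

**Remark 1** (Observation window). Stationarity is also assumed by Wei et al. (2021). We take the horizon $T$ to be an integer and let the quasi-intensity see the events just before time $0$. Appendix B shows that their boundary conventions give the same limit.

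## 3 The goodness-of-fit test

We recall the test of Wei et al. (2021) in vector notation.

**Step 1: Pool the two sequences.** Let $N=N_1+N_2$, which also satisfies (1), and let $d=2r+1$. Denote the standard basis of $\mathbb R^d$ by $e_0$ and $e_{z,k}$, where $z\le2$ and $k\le r$. Put

$$X_t=e_0+\sum_{z,k}N_z(t-J_k)\,e_{z,k},\qquad \theta=\mu e_0+\sum_{z,k}\phi^{(z)}_ke_{z,k}.$$

The quasi-intensity of $N$ is $\theta^\top X_t$. On an interval $I$, the quasi-log-likelihood, its gradient and its negative Hessian are

$$\ell_I(\theta)=\int_I\log(\theta^\top X_t)\,dN_t-\int_I\theta^\top X_t\,dt,$$

$$S_I(\theta)=\int_I\frac{X_t}{\theta^\top X_t}\,dN_t-\int_IX_t\,dt,\qquad B_I(\theta)=\int_I\frac{X_tX_t^\top}{(\theta^\top X_t)^2}\,dN_t.$$

The subscript $T$ stands for $I=(0,T]$.

**Step 2: Fit the null model.** Let $m_z=\sum_k|J_k|\,e_{z,k}$, so that $\theta^\top m_z$ is the mass of the $z$-th piecewise constant triggering function. Let $H$ be the $r\times d$ matrix of rank $r$ given by $H\theta=\phi^{(1)}-\phi^{(2)}$. The parameter spaces are

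$$\Theta=\{\theta\ge0:\ \mu>0,\ \theta^\top m_1<1,\ \theta^\top m_2<1\},\qquad\Theta_0=\Theta\cap\ker H.$$

The quasi-maximum-likelihood estimator $\hat\theta$ maximizes $\ell_T$ over $\Theta_0$.

**Definition 1** (Estimand). *The estimand $\theta_0$ maximizes $L(\theta)=\mathbb E\,\ell_{(0,1]}(\theta)$ over $\Theta$. The hypotheses are $H_0:H\theta_0=0$ and $H_1:H\theta_0\ne0$.*

As in Wei et al. (2021), $\theta_0$ is assumed to be interior to $\Theta$. Since $X_t/\theta^\top X_t$ is bounded for $\theta$ near $\theta_0$, we may differentiate under the expectation. This gives $\mathbb E\,S_{(0,1]}(\theta_0)=0$.

**Step 3: Form the statistic.**

**Definition 2** (GS statistic). *Let $\hat B=B_T(\hat\theta)$, and let $\hat A$ be an estimate of the covariance of $S_T(\theta_0)$. Then*

$$\widehat{GS}_T=w^\top V^{-1}w,\qquad w=H\hat B^{-1}S_T(\hat\theta),\qquad V=H\hat B^{-1}\hat A\hat B^{-1}H^\top.$$

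*We set $\widehat{GS}_T=\infty$ when this expression is undefined.*

**Remark 2** (A necessary correction). Wei et al. (2021) print $\hat A=S_T(\hat\theta)S_T(\hat\theta)^\top$. Taken literally, this gives $V=ww^\top$, which is singular for $r\ge2$. With any generalized inverse, and for any $r$, the statistic then equals $1$ whenever $w\neq0$. No $\chi^2$ limit is possible under that reading.

The only property of $\hat A$ used in their proof (their Appendix D.3) is

$$\hat A/T\to A:=\lim_{T\to\infty}\mathbb E\big[S_T(\theta_0)S_T(\theta_0)^\top\big]/T. \tag{2}$$

We therefore prove the theorem for *every* $\hat A$ satisfying (2) in probability. We also show that (2) holds when their outer product is summed over batches, as in Carlstein (1986). Take any integers $b=b_T\to\infty$ with $b/T\to0$, and put

$$A_T^{(b)}(\theta)=\sum_{1\le i\le T/b}S_{I_i}(\theta)S_{I_i}(\theta)^\top,\qquad I_i=((i-1)b,\,ib].$$

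The printed formula is the single-batch case $b=T$.

## 4 Theoretical Analysis

All the probabilistic work for the null distribution takes place at the single point $\theta_0$. Limits are taken as $T\to\infty$, and the proofs are in Appendix A.

**Lemma 1** (Asymptotic properties of the quasi-score). *The limit $A$ in (2) exists. With $B=\mathbb E\,B_{(0,1]}(\theta_0)$:*

*(i) $S_T(\theta_0)/\sqrt T\overset d\to\mathcal N(0,A)$;*

*(ii) $B_T(\theta_0)/T\overset p\to B$ and $A^{(b)}_T(\theta_0)/T\overset p\to A$;*

*(iii) $A$ and $B$ are positive definite.*

**Theorem 1** (Null distribution; Wei et al., 2021, Theorem 1). *Under $H_0$, for every $\hat A$ with $\hat A/T\overset p\to A$,*

$$\widehat{GS}_T\overset d\to\chi^2_r.$$

*The choice $\hat A=A_T^{(b)}(\hat\theta)$ satisfies this condition.*

Here $H_0$ is the full projected null hypothesis: neither $\nu_1=\nu_2$ nor $\psi_1=\psi_2$ is required.

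The next statement is a by-product that is not used for Theorem 1. Under one further interiority assumption, it shows that the test with batches is consistent.

**Theorem 2** (Consistency). *Under $H_1$, suppose that $L$ attains its maximum over $\Theta_0$ at an interior point $\theta_*$ of $\Theta$. If $\hat A=A_T^{(b)}(\hat\theta)$, then $\widehat{GS}_T\overset p\to\infty$.*

## References

Bacry, E., Delattre, S., Hoffmann, M., and Muzy, J.-F. (2013). Some limit theorems for Hawkes processes and application to financial statistics. *Stochastic Process. Appl.*, 123:2475–2499.

Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.*, 12:788–792.

Boos, D. D. (1992). On generalized score tests. *Amer. Statist.*, 46:327–333.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.*, 1:19–42.

Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. *Ann. Statist.*, 14:1171–1179.

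Cheng, Z. and Wang, H. (2026). Functional central limit theorems for multivariate nonlinear Hawkes processes. arXiv:2612.27784.

Cheysson, F. and Lang, G. (2022). Spectral estimation of Hawkes processes from count data. *Ann. Statist.*, 50. arXiv:2003.04314.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Dokl. Akad. Nauk SSSR*, 188:739–741.

Graham, C. (2021). Regenerative properties of the linear Hawkes process with unbounded memory. *Ann. Appl. Probab.*, 31. arXiv:1905.11053.

Hannan, E. J. (1973). Central limit theorems for time series regression. *Z. Wahrsch. Verw. Gebiete*, 26:157–170.

Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. *Biometrika*, 58:83–90.

Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. *J. Appl. Probab.*, 11:493–503.

Heyde, C. C. (1974). On the central limit theorem for stationary processes. *Z. Wahrsch. Verw. Gebiete*, 30:315–320.

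Kingman, J. F. C. (1993). *Poisson Processes*. Oxford University Press.

Lemonnier, R. and Vayatis, N. (2014). Nonparametric Markovian learning of triggering kernels for mutually exciting and mutually inhibiting multivariate Hawkes processes. arXiv:1405.4175.

Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In *Probability and Statistics: The Harald Cramér Volume*, 213–234.

Ogata, Y. (1978). The asymptotic behaviour of maximum likelihood estimators for stationary point processes. *Ann. Inst. Statist. Math.*, 30:243–261.

Ostrovskii, D. and Bach, F. (2021). Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Stat.*, 15. arXiv:1810.06838.

Penrose, M. D. (2001). A central limit theorem with applications to percolation, epidemics and Boolean models. *Ann. Probab.*, 29:1515–1546.

Penrose, M. D. and Yukich, J. E. (2001). Central limit theorems for some graphs in computational geometry. *Ann. Appl. Probab.*, 11:1005–1041.

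Wei, S., Zhu, S., Zhang, M., and Xie, Y. (2021). Goodness-of-fit test for mismatched self-exciting processes. *AISTATS*, PMLR 130. arXiv:2006.09439.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica*, 50:1–25.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA*, 102:14150–14154.

## Appendix A. Asymptotic properties of the quasi-score and the GS test

Put $Z_t=X_t/\theta_0^\top X_t$, and let $1/\kappa>0$ be the smallest coordinate of $\theta_0$. Since $X_t\ge0$, we have $|Z_t|\le\kappa$.

We will also use the following consequence of the Cauchy–Schwarz inequality for random vectors $x_i,y_i$:

$$\frac1T\sum_ix_ix_i^\top\overset p\to A\ \text{ and }\ \frac1T\sum_i|x_i-y_i|^2\overset p\to0\quad\Longrightarrow\quad\frac1T\sum_iy_iy_i^\top\overset p\to A. \tag{3}$$

### A.1 Proof of Lemma 1: the quasi-score at the estimand

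Let $\xi_j$ record the clusters of both processes whose immigrants lie in $(j-1,j]$, with times measured from $j$. The $\xi_j$, $j\in\mathbb Z$, are i.i.d. Let $\mathcal F_j=\sigma(\xi_i:i\le j)$ and $Y_j=S_{(j-1,j]}(\theta_0)$.

The vector $Y_j$ is centered and is a fixed function of $(\xi_j,\xi_{j-1},\dots)$. It depends only on the events in $W_j=(j-2,j]$, and $|Y_j|\le c\,(1+N(W_j))$ with $c=1+\kappa$.

**The resampling bound.** Replace $\xi_0$ by an independent copy $\xi_0'$, and mark the resulting variables with a prime. Let $\Gamma$ count the events of $\xi_0$ and $\xi_0'$ together, and let $R$ count the events of all other $\xi_j$. Since $Y_j=Y_j'$ unless $\Gamma(W_j)\ge1$,

$$|Y_j-Y_j'|\le4c\,\Gamma(W_j)\,(1+R(W_j)). \tag{4}$$

Now $R\le N$ is independent of $\Gamma$, and $\sum_j\Gamma(W_j)=2\Gamma(\mathbb R)$. Moreover, $\Gamma(\mathbb R)$ is a Poisson sum of cluster sizes, so it lies in $L^4$. Minkowski's inequality, applied conditionally on $\Gamma$, gives

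$$\Big\|\sum_j|Y_j-Y_j'|\Big\|_4\le8c\,\|\Gamma(\mathbb R)\|_4\,\|1+N(W_0)\|_4<\infty. \tag{5}$$

**Part (i).** Let $P_n=\mathbb E[\,\cdot\mid\mathcal F_n]-\mathbb E[\,\cdot\mid\mathcal F_{n-1}]$ and $a_h=P_0Y_h=\mathbb E[Y_h-Y_h'\mid\mathcal F_0]$. By (5), $\sum_h|a_h|\in L^4$. Hence

$$M_n=\sum_{h\ge0}P_nY_{n+h}$$

defines stationary ergodic martingale differences in $L^4$.

Let $D_T=\sum_{j=1}^T(Y_j-M_j)$ and $\epsilon_n=\mathbf 1\{1\le n\le T\}$. Then $P_nD_T=\sum_{h\ge0}(\epsilon_{n+h}-\epsilon_n)P_nY_{n+h}$. Since $D_T$ is centered and $\bigcap_n\mathcal F_n$ is trivial, $D_T$ is the orthogonal sum of these projections. Stationarity and the triangle inequality in $\ell^2(\mathbb Z)$ give

$$\frac{\mathbb E|D_T|^2}T=\frac1T\,\mathbb E\sum_{n\in\mathbb Z}\Big|\sum_{h\ge0}(\epsilon_{n+h}-\epsilon_n)a_h\Big|^2\le\mathbb E\Big(\sum_{h\ge0}|a_h|\sqrt{\tfrac{2\min(h,T)}T}\Big)^2\to0, \tag{6}$$

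where the limit follows by dominated convergence. Thus $A$ exists and equals $\mathbb EM_0M_0^\top$. The martingale central limit theorem now gives (i).

**Part (ii).** The first limit is the ergodic theorem. For the second, let $U_i=\sum_{j\in I_i}M_j$, and let $Q_j$ be the sum of the terms that precede $M_j$ in its batch. Then

$$\sum_iU_iU_i^\top=\sum_jM_jM_j^\top+\sum_j\big(M_jQ_j^\top+Q_jM_j^\top\big).$$

The first sum is $TA+o_p(T)$ by the ergodic theorem. The terms of the second are martingale differences whose $L^2$ norms are at most $2\|M_j\|_4\|Q_j\|_4=O(\sqrt b)$. That sum is therefore $O_p(\sqrt{Tb})=o_p(T)$. Finally, (6) gives

$$\mathbb E\sum_i|S_{I_i}(\theta_0)-U_i|^2\le(T/b)\,\mathbb E|D_b|^2=o(T),$$

and (3) applies.

**Part (iii).** Let $\Delta=\sum_j(Y_j-Y_j')$. For $q\ge0$,

$$\mathbb E[Y_j\mid\mathcal F_q,\xi_0']=\mathbb E[Y_j\mid\mathcal F_{-1}]+\sum_{n=0}^qP_nY_j.$$

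Subtract the same identity with $\xi_0$ and $\xi_0'$ exchanged, and sum over $j$, as (5) permits. This yields $\mathbb E[\Delta\mid\mathcal F_q,\xi_0']=\sum_{n=0}^q(M_n-M_n')$. Suppose that $v^\top Av=0$. Then $v^\top M_n=v^\top M_n'=0$ for all $n$, and letting $q\to\infty$ shows that $v^\top\Delta=0$ almost surely.

We evaluate $\Delta$ on two kinds of configuration. Using the coordinates of $\theta_0$, define a basis of $\mathbb R^d$ by

$$f_0=\frac{e_0}{\mu},\qquad f_{z,k}=\frac{e_0+e_{z,k}}{\mu+\phi^{(z)}_k}.$$

Suppose that $R([-2,1])=0$ and that $\xi_0'$ is empty. Each added event of type $z$ contributes $m_z$ to $\int X_t\,dt$. Therefore:

- If $\xi_0$ is one childless immigrant of type $z$, then $Z_t=f_0$ at that event, and $\Delta=f_0-m_z$.
- If $\xi_0$ is two childless immigrants of type $z$ with their gap in $J_k$, then $Z_t$ equals $f_0$ and $f_{z,k}$ at those events, and $\Delta=f_0+f_{z,k}-2m_z$.

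By (1) and independence, each configuration has positive probability. So $v$ has the same inner product $\gamma$ with $f_0$, every $f_{z,k}$ and both $m_z$. Since $\theta_0$ has inner product $1$ with each basis vector, $v=\gamma\theta_0$. Then $\gamma=v^\top m_1=\gamma\,\theta_0^\top m_1$, and $\theta_0^\top m_1<1$ forces $v=0$. Hence $A$ is positive definite.

The same configurations show that $Z_t$ equals each basis vector at an event in $(-1,0]$ with positive probability. Hence $B=\mathbb E\int_{(-1,0]}Z_tZ_t^\top dN_t$ is positive definite too. ∎

### A.2 Proof of Theorem 1: the limit under the null hypothesis

**The exact expansion.** For $\theta=\theta_0+u\in\Theta$, we have $\theta^\top X_t=(1+u^\top Z_t)\,\theta_0^\top X_t$, with $0<1+u^\top Z_t\le1+\kappa|u|$. The identity $1/(1+x)=1-x/(1+x)$ gives

$$S_I(\theta)=S_I(\theta_0)-C_Iu,\qquad C_I=\int_I\frac{Z_tZ_t^\top}{1+u^\top Z_t}\,dN_t. \tag{7}$$

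The matrix $B_I(\theta)$ is the same integral with the denominator squared.

**The rate.** Suppose that $\theta$ maximizes $\ell_T$ over a convex subset of $\Theta$ containing $\theta_0$. Then $u^\top S_T(\theta)\ge0$, so (7) gives

$$|u|\,|S_T(\theta_0)|\ \ge\ u^\top S_T(\theta_0)\ \ge\ u^\top C_Tu\ \ge\ \frac{\lambda_{\min}(B_T(\theta_0))\,|u|^2}{1+\kappa|u|}. \tag{8}$$

By Lemma 1, $|u|/(1+\kappa|u|)=O_p(T^{-1/2})$, and hence $u=O_p(T^{-1/2})$.

Apply this first to a small closed ball in $\Theta_0$ centered at $\theta_0$. With probability tending to one, the maximizer over the ball lies in its relative interior, so by concavity it maximizes $\ell_T$ over $\Theta_0$. Thus $\hat\theta$ exists with probability tending to one. From now on, $u=\hat\theta-\theta_0=O_p(T^{-1/2})$.

**The limit.** Since $\sup_t|u^\top Z_t|\le\kappa|u|\overset p\to0$, both $C_T/T$ and $\hat B/T$ converge to $B$ in probability. Under $H_0$ we have $Hu=0$, so (7) gives

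$$\sqrt T\,w=H\Big(\frac{\hat B}T\Big)^{-1}\frac{S_T(\theta_0)}{\sqrt T}+H\big(\mathrm{Id}-\hat B^{-1}C_T\big)\sqrt T\,u.$$

The last term is $o_p(1)$. Therefore

$$\sqrt T\,w\overset d\to\mathcal N(0,\Omega),\qquad TV\overset p\to\Omega,\qquad\Omega=HB^{-1}AB^{-1}H^\top.$$

The $r\times r$ matrix $\Omega$ is positive definite, by Lemma 1(iii) and because $H$ has rank $r$. Hence

$$\widehat{GS}_T=(\sqrt T\,w)^\top(TV)^{-1}(\sqrt T\,w)\overset d\to\chi^2_r.$$

**The batch estimate.** When $\kappa|u|\le1/2$, (7) gives $|S_{I_i}(\hat\theta)-S_{I_i}(\theta_0)|\le2\kappa^2|u|\,N(I_i)$. Since $\|N(I_i)\|_2=O(b)$, the squares of these differences sum to $O_p(T^{-1})\,O_p(Tb)=o_p(T)$. Lemma 1(ii) and (3) now give $A_T^{(b)}(\hat\theta)/T\overset p\to A$. ∎

### A.3 Proof of Theorem 2: consistency under the alternative

The argument for $B$ in Lemma 1(iii) applies at every $\theta\in\Theta$, so $L$ is strictly concave. Hence $s=\nabla L(\theta_*)$ is non-zero. It is orthogonal to $\ker H$, so $s=H^\top\zeta$ with $\zeta\ne0$. By the ergodic theorem, $S_T(\theta_*)/T\to s$, and $B_T(\theta_*)/T$ tends to a positive definite matrix $B_*$.

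Use (7) and (8) with $\theta_*$ in place of $\theta_0$. Since $u^\top s=0$, we may replace $S_T(\theta_*)$ by $S_T(\theta_*)-Ts$ in (8). It follows that $\hat\theta\overset p\to\theta_*$ and $w\overset p\to HB_*^{-1}H^\top\zeta\ne0$.

The batch scores at $\theta_*$ are $O(b)$ in $L^2$, so (7) gives $\hat A=O_p(Tb)$ and $V=O_p(b/T)$. Thus $\widehat{GS}_T\ge|w|^2/\lambda_{\max}(V)\overset p\to\infty$. ∎

## Appendix B. Boundary conventions

Appendix A.2 uses only the pathwise identity (7), the bound $\|N(I_i)\|_2=O(b)$ and the stochastic limits in Lemma 1. By (3), these limits survive any modification that changes the $Y_j$ by $o_p(\sqrt T)$ in total absolute value and $B_T(\theta_0)$ by $o_p(T)$.

Wei et al. (2021) omit the events before time $0$ from $X_t$, allow a non-integer horizon, and end the window at the last observed event. By stationarity, each convention involves an interval of length $O_p(1)$ containing $O_p(1)$ events. The resulting changes are $O_p(1)$, so Theorem 1 holds with their conventions.

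Theorem 1 also extends to non-stationary processes started from an empty history, under the condition $\int\sqrt t\,\psi_z(t)\,dt<\infty$ of Bacry et al. (2013). Such processes are obtained by deleting the clusters whose immigrants arrive before time $0$. Let $\Gamma$ now count the deleted events and $R$ the others. The bound (4) still holds, as does its analogue for the increments of $B_T(\theta_0)$. The expected total change is therefore $O(1+\mathbb E\,\Gamma((0,T]))$. With $\mathcal C_z$ a cluster of type $z$ started at $0$,

$$\mathbb E\,\Gamma((0,T])=\sum_z\nu_z\,\mathbb E\sum_{x\in\mathcal C_z}\min(x,T)=o(\sqrt T).$$

The last step is dominated convergence. Indeed, $\min(x,T)/\sqrt T\le\sqrt x$, and summing over generations, with subadditivity of the square root, gives

$$\mathbb E\sum_{x\in\mathcal C_z}\sqrt x\le\sum_{n\ge1}n\Big(\int\psi_z\Big)^{n-1}\int\sqrt t\,\psi_z(t)\,dt<\infty.$$
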